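# The Price of Errors in Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lagrangian dual is minimized by repeatedly solving a relaxed subproblem. We count these calls for families of duals in which the constraints, and bounds on the primal objective, are known in advance. Suppose that a deterministic method reaches accuracy $\delta$ on a family with $T$ exact calls. Let the subproblems now be solved only within $\varepsilon\le\delta$, and put $k=\lceil\varepsilon(T+1)/\delta\rceil$. We show that $(T+1)(k+1)^k$ inexact calls always give accuracy $4\delta$. For large $k$, we construct families on which $k^{\Omega(k)}$ inexact calls are necessary, even for randomized methods and for any fixed multiple of $\delta$. For fixed $\varepsilon/\delta$, these duals have $n$ free multipliers and need $O(\log n/\log\log n)$ exact calls but $n^{\Omega(1)}$ inexact ones. A lower bound $2^{\Omega(k)}$ holds for a family with linear constraints in which both the primal variable and the multipliers range over simplices.

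## 1. Introduction

We study the convex nondifferentiable problem

$$\min\{f(x)\mid x\in X\},\qquad f(x)=\max_{\xi\in P}\{q(\xi)+\langle x,h(\xi)\rangle\},\tag{1.1}$$

where $P$ is compact and $X\subset R^n$ is closed and convex. When $X=R^n$, it is the Lagrangian dual of $\max\{q(\xi)\mid \xi\in P,\ h(\xi)=0\}$. When $X$ is the unit simplex, it is the dual of $\max\{q(\xi)+t\mid \xi\in P,\ h_i(\xi)\ge t\text{ for all }i\}$. The expensive operation is the maximization over $P$. If it is carried out at $x$ only within $\varepsilon$, the point $\xi$ found gives a *cut* $\ell=q(\xi)+\langle\cdot,h(\xi)\rangle$ with

$$\ell\le f,\qquad \ell(x)\ge f(x)-\varepsilon.\tag{1.2}$$

With this application in mind, Lu, Pang, Shen, and Liang [1] adapt the $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [2] to data of the form (1.2). They observe a modest increase in the number of evaluations. Other inexact bundle methods are studied in [3–6]. Such methods save work only if the cheaper calls are not much more numerous. This raises the question of how much errors can increase the number of calls required by the best method.

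Known results suggest that the increase is small. Mirror descent and cutting-plane methods keep their worst-case bounds, with $\varepsilon$ added to the final accuracy [7, 8]. The same is true of the recent bounds of Bullins et al. [9], which come from an online game with arbitrary affine losses. The lower bounds of Klein and Young [10] for Dantzig–Wolfe methods already hold for exact calls. In smooth minimization errors destroy acceleration [11], but the loss is polynomial. Exponential lower bounds are known for erroneous function values [12], where the oracle supplies no valid cut.

The closest result is the transfer theorem of Kerger, Molinaro, Jiang, and Basu [13]. They run any $T$-call method for Lipschitz convex functions on approximate values and subgradients, with an additional error of order $\varepsilon T$. This preserves an accuracy of order $\delta$ when $\varepsilon=O(\delta/T)$.

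We treat the whole range $\varepsilon\le\delta$ for families of problems (1.1) in which $X$, $P$, $h$, and bounds on $q$ are known. Suppose that a deterministic method reaches accuracy $\delta$ with $T$ exact calls, and put

$$k=\lceil\varepsilon(T+1)/\delta\rceil.\tag{1.3}$$

Then $(T+1)(k+1)^k$ inexact calls give accuracy $4\delta$ (Theorem 2.4). Our main result, Theorem 3.8, shows that the exponent $k\log k$ has the right order. For large $k$, there are families with $X=R^n$ and finite $P$ on which every method needs $k^{\Omega(k)}$ inexact calls. There are also families with $X$ and $P$ simplices and $h$ linear on which it needs $2^{\Omega(k)}$.

Thus errors equal to any fixed fraction of the target accuracy can increase the number of calls exponentially. To our knowledge, no superpolynomial gap was known for oracles satisfying (1.2). The families are built for this purpose and depend on $T$, $\varepsilon$, and $\delta$.

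The reason for the gap is that an exact solver reacts to arbitrarily small changes of the multipliers. A method can use such changes to choose which of many nearly optimal points $\xi$ is returned. An inexact solver may always return the least informative one.

Section 2 defines the model and proves the upper bound. It also gives a quadratic bound for convex families with free multipliers. Section 3 constructs the hard families. Section 4 identifies the precision at which errors begin to cost more than a polynomial number of calls.

## 2. An Algorithm with Inexact Data

### 2.1. Families of Duals and Their Oracles

*Definition 2.1.* A *family* consists of a nonempty closed convex set $X\subset R^n$, a nonempty compact set $P$, a continuous map $h:P\to R^n$, and continuous functions $q_-\le q_+$ on $P$. The dual function $f_-$ of $q_-$ is assumed to be bounded below on $X$.

An *instance* is an upper semicontinuous function $q$ with $q_-\le q\le q_+$. We write $f$ for its dual function and $f^*=\inf_X f$. An *$\varepsilon$-oracle* answers a call at $x\in X$ with any pair $(\xi,q(\xi))$ whose cut satisfies (1.2). It is *exact* if $\varepsilon=0$.

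A method knows the family and $\varepsilon$, and learns about $q$ only through the oracle. Other computation is free. The method *reaches accuracy* $\delta$ if it returns $x\in X$ with $f(x)\le f^*+\delta$. Let $N_\varepsilon(\delta)$ be the least number of calls with which a deterministic method does so for every instance and every $\varepsilon$-oracle.

Throughout this section, $\mathcal A$ is a deterministic method that reaches accuracy $\delta$ with $T\ge1$ exact calls. We denote its queries by $x_1,\dots,x_T$ and its output by $x_{T+1}$.

Fix an instance. Call an affine function $\ell=\beta+\langle\cdot,h(\xi)\rangle$, given by the pair $(\xi,\beta)$, *admissible* if $\beta\le q_+(\xi)$ and $\ell\le f$. Admissible functions $\ell_1,\dots,\ell_t$ define the instance

$$q_t(\xi)=\max\big(\{q_-(\xi)\}\cup\{\beta_s\mid s\le t,\ \xi_s=\xi\}\big).$$

Its dual function is $f_t=\max\{f_-,\ell_1,\dots,\ell_t\}\le f$.

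We run $\mathcal A$ *on the sequence* $\ell_1,\ell_2,\dots$ by answering its $s$th call exactly for the instance $q_s$, with a fixed rule for ties. The point $x_s$ then depends only on $\ell_1,\dots,\ell_{s-1}$.

**Lemma 2.2.** *If the admissible functions satisfy*

$$\ell_t(x_s)\le\ell_s(x_s),\qquad 1\le s<t\le T+1,\tag{2.1}$$

*then $\ell_{T+1}(x_{T+1})\le f^*+\delta$.*

*Proof.* By (2.1), $f_{T+1}(x_s)=f_s(x_s)$. If $(\xi,q_s(\xi))$ was the answer at $x_s$, then

$$q_s(\xi)+\langle x_s,h(\xi)\rangle=f_{T+1}(x_s)\ge q_{T+1}(\xi)+\langle x_s,h(\xi)\rangle.$$

Since $q_{T+1}\ge q_s$, equality holds. Hence all the answers are exact for the single instance $q_{T+1}$. The guarantee of $\mathcal A$ gives

$$\ell_{T+1}(x_{T+1})\le f_{T+1}(x_{T+1})\le\inf_Xf_{T+1}+\delta\le f^*+\delta.\qquad\square$$

### 2.2. The Rewinding Algorithm and Its Analysis

As in [13], small violations of (2.1) can be removed by lowering the later cuts. A large violation supplies a better answer to an earlier query. In that case we return to the earlier query, as in the finite-injury arguments of recursion theory.

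*Algorithm 2.3.* Let $\varepsilon>0$, and define $k$ by (1.3).

*Step 0.* Put $\eta=\varepsilon/k$ and $c_s=(s-1)\eta+\varepsilon\lfloor(s-1)/k\rfloor$. Divide $1,\dots,T+1$ into consecutive segments of length $k$, the last possibly shorter. Set $t=0$.

*Step 1.* If $t=T+1$, stop and return $x_{T+1}$.

*Step 2.* Obtain $x_{t+1}$ by running $\mathcal A$ on $\ell_1-c_1,\dots,\ell_t-c_t$. Call the $\varepsilon$-oracle at $x_{t+1}$, and let $\ell$ be the cut returned.

*Step 3.* Let $s$ be the smallest index $s\le t$ in the segment of $t+1$ such that $\ell(x_s)>\ell_s(x_s)+\eta$. If there is none, let $s=t+1$.

*Step 4.* Set $\ell_s=\ell$, discard the cuts with larger indices, set $t=s$, and go to Step 1.

**Theorem 2.4.** *Algorithm 2.3 reaches accuracy $3\delta+\varepsilon$ with at most $\lceil(T+1)/k\rceil\,((k+1)^k-1)$ calls. In particular, for $0<\varepsilon\le\delta$, every family with $N_0(\delta)\le T$ satisfies*

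$$N_\varepsilon(4\delta)\le(T+1)(k+1)^k.$$

*Proof.* The stored cuts always have the following two properties:

(i) $f(x_s)-\varepsilon\le\ell_s(x_s)\le f(x_s)$;

(ii) $\ell_{s'}(x_s)\le\ell_s(x_s)+\eta$ whenever $s<s'$ lie in one segment.

Indeed, replacing $\ell_s$ leaves $x_s$ unchanged and increases $\ell_s(x_s)$, which preserves (i). The choice of the smallest index in Step 3 preserves (ii).

To count calls, give each index of the current segment a digit: the number of times its cut has been set since it was last empty, or zero if it is empty now. Each replacement increases $\ell_s(x_s)$ by more than $\varepsilon/k$, so (i) bounds every digit by $k$. Each call raises one digit and sets all later digits to zero. The digit string therefore increases lexicographically, and the segment is filled within $(k+1)^k-1$ calls. A filled segment is never changed.

At termination, the functions $\ell_s-c_s$ satisfy (2.1). Within a segment, this follows from (ii) and $c_{s'}-c_s\ge\eta$. For $s<s'$ in different segments, it follows from $c_{s'}-c_s\ge\varepsilon$ and $\ell_{s'}(x_s)\le f(x_s)\le\ell_s(x_s)+\varepsilon$. Since $c_{T+1}\le2T\eta\le2\delta$, Lemma 2.2 and (i) give

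$$f(x_{T+1})\le\ell_{T+1}(x_{T+1})+\varepsilon\le f^*+3\delta+\varepsilon.\qquad\square$$

*Remark 2.5.* If $k=1$, there is no rewinding, and we are in the regime of [13]. The algorithm then makes $T+1$ calls. They are made at the queries and the output of a run of $\mathcal A$ on one instance of the family.

### 2.3. Convex Families with Free Multipliers

The next result explains why our hard families have either a nonconvex set $P$ or constrained multipliers. It uses the $\mathcal V$-step of [1, 2]: minimizing over a subspace produces a subgradient orthogonal to it.

**Proposition 2.6.** *Suppose that $X=R^n$, $P$ is convex, $h$ is affine, $q_+$ is concave, and $f_-$ has bounded level sets. Put $Q=\max_P(q_+-q_-)$. If $N_0(\delta)\le T$, then*

$$N_\varepsilon(2\delta+\varepsilon)=O\big(T^2\log(2+Q/\delta)\big).$$

*Proof.* Let $x_0$ minimize $f_-$, and call the oracle there. The set $Z=\{x\mid f_-(x)\le f_-(x_0)+Q+\delta\}$ is compact and has $x_0$ in its interior. At any moment, let $F\le f$ be the maximum of $f_-$ and all cuts received. Let $b$ be the smallest value of a received cut at its own query point. Then $b\le f_-(x_0)+Q$, and $F$ varies by at most $2Q+\delta$ on $Z$.

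When $\mathcal A$ produces $x_t$, let $V$ be the affine hull of $x_0,\dots,x_t$. Starting from $Z\cap V$, repeatedly call the oracle at the centroid $y$ of the current set, and retain the part where the returned cut is at most its value at $y$. Stop as soon as $F\ge b-\delta$ on $V$. This holds at once if a cut is constant on $V$. Every other cut multiplies the volume by at most $1-1/e$, by Grünbaum's inequality [14].

If $F(z)<b-\delta$ for some $z\in V$, then $z\in Z$. Moreover $F<b$ on $z+\alpha(Z\cap V-z)$, where $\alpha=\delta/(2Q+\delta)$, so none of this set has been removed. Comparing volumes, the process stops within $O(t\log(2+Q/\delta))$ calls. Let $b_t$ be the value of $b$ at that time.

At a minimizer on $V$, the function $F$ has a subgradient orthogonal to $V-x_0$. Thus some convex combination of its active affine pieces is constant on $V$, with value at least $b_t-\delta$. This combination is admissible, because $P$ is convex, $h$ is affine, and $q_+$ is concave. Lower it so that its value on $V$ equals $b_t-\delta$, and use it as $\ell_t$.

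The numbers $b_t$ do not increase, so (2.1) holds. Lemma 2.2 gives $b_{T+1}\le f^*+2\delta$. The query point at which $b_{T+1}$ was recorded has accuracy $2\delta+\varepsilon$. $\square$

## 3. Duals on Which Errors Are Expensive

### 3.1. A Polytope and a Lower Bound with Inexact Data

Fix $0<\varepsilon\le1$, $\Lambda\ge1$, and an integer $d\ge2$. A *word* is a string of length at most $d$ over an alphabet of $B=1+\lceil4\Lambda/\varepsilon\rceil$ letters. Let $\Omega$ be the set of nonempty words.

We write $|u|$ for the length of $u$, and $u|j$ for its prefix of length $j$. The notation $v\preceq u$ means that $v$ is a prefix of $u$, or equivalently that $u$ *extends* $v$; equality is allowed. Two words are *incomparable* if neither extends the other. For weights $p$ on words, put $p[v]=\sum_{u\succeq v}p_u$. The space $R^\Omega$ carries the maximum norm and the coordinatewise order.

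*Definition 3.1.* For each word $u$, define $y^u\in R^\Omega$ by

$$y^u_\nu=\begin{cases}0,&\nu\preceq u,\\ 1,&u\prec\nu,\\ \Lambda,&u\text{ and }\nu\text{ incomparable}.\end{cases}$$

The empty word gives the all-ones vector $\mathbf 1$. Let $Y$ be the convex hull of the points $y^u$, and let $Y_a=Y+[0,a]^\Omega$.

For a word $\sigma$ of length $d$, consider

$$\varphi_\sigma(y)=\max_{1\le j\le d}y_{\sigma|j}.$$

Its minimum on $Y_{\varepsilon/4}$ is $0$, attained at $y^\sigma$. The following argument hides a path in a tree, a device familiar from [15, 16].

**Lemma 3.2.** *There is an oracle that, at $y\in Y_{\varepsilon/4}$, returns a nonempty prefix $\nu$ of $\sigma$ with $y_\nu\ge\varphi_\sigma(y)-\varepsilon/2$, and has the following property. If a randomized method makes at most $N$ calls and, for every $\sigma$, finds $y\in Y_{\varepsilon/4}$ with $\varphi_\sigma(y)<3/4$ with probability at least $1/2$, then $N\ge d/4-1$.*

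*Proof.* Fix, measurably and independently of $\sigma$, a representation $y=\sum_up_uy^u+w$, where $p$ is a probability vector and $w\in[0,\varepsilon/4]^\Omega$. Put $\beta=\varepsilon/(4\Lambda)$. Let $J$ be the first $j\ge1$ with $p[\sigma|j]\le\beta$, or $J=d$ if there is none. The oracle returns the shortest prefix that maximizes $y_{\sigma|j}$ over $1\le j\le J$.

Let $j>J$. If $u$ does not extend $\sigma|J$, then $y^u_{\sigma|j}=y^u_{\sigma|J}$, since both equal $1$ or both equal $\Lambda$. Hence

$$y_{\sigma|j}-y_{\sigma|J}\le\Lambda\beta+\varepsilon/4=\varepsilon/2,$$

so the oracle has the stated accuracy. Also, $p[\sigma|j]\le\beta$ implies $y_{\sigma|j}\ge1-\beta\ge3/4$. A successful output therefore has $J=d$.

Choose $\sigma$ uniformly, fix the random choices of the method, and regard its output as query $N+1$. Let $D_t$ be the largest value of $J$ among the first $t$ queries, with $D_0=0$. By induction, the event $D_t\le j$ depends only on $\sigma|j$, and query $t+1$ is a function of $\sigma|D_t$. Conditionally on this prefix, the remaining letters are therefore independent and uniform.

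Let $p$ belong to query $t+1$, and let $i\ge1$ with $D_t+i<d$. The conditional mean of $p[\sigma|(D_t+i)]$ is at most $B^{-i}$. By Markov's inequality, $D_{t+1}>D_t+i$ has conditional probability at most $B^{-i}/\beta$. Consequently

$$E(D_{t+1}-D_t)\le1+\frac1{\beta(B-1)}\le2.$$

The success probability is at most $\Pr(D_{N+1}=d)\le2(N+1)/d$. $\square$

### 3.2. Subroutines with Exact Data

We use two classes of functions on $R^\Omega$.

The class $\mathcal M$ consists of all convex, nondecreasing, $1$-Lipschitz functions. An exact call returns the value and a subgradient $\mu$. Necessarily $\mu\ge0$ and $\sum_\nu\mu_\nu\le1$.

The class $\mathcal C\subset\mathcal M$ consists of the functions $\varphi(y)=\max_\nu(q_\nu+y_\nu)$ with $q\in R^\Omega$. Here an exact call returns a maximizing word $\nu$ and the number $q_\nu$.

For $\varphi\in\mathcal M$, put $\varphi^*=\min_Y\varphi$. By monotonicity, this is also the minimum on every $Y_a$. Since the points of $Y$ are nonnegative,

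$$\varphi(0)\le\varphi^*\le\varphi(\mathbf 1)\le\varphi(0)+1.\tag{3.1}$$

Both classes are invariant under changes of scale. With exact data, this lets the small box in $Y_{\varepsilon/4}$ do the work of a large one. The iteration below is a contracting-point method in the sense of Doikov and Nesterov [17].

**Lemma 3.3.** *Let $A\ge1$ and $0<\gamma<1$. Suppose that, for every $\varphi$ in one of the two classes, a subroutine finds $z\in Y$ with $\varphi(z)\le\varphi^*+\gamma$ using at most $T_0$ exact calls in $Y_A$. Then, for that class, a point of $Y$ with accuracy $2\gamma$ can be found using at most*

$$T_0\lceil(4A/\varepsilon)\ln(1/\gamma)\rceil$$

*exact calls in $Y_{\varepsilon/4}$. Each query is a convex combination of a point of $Y$ and a query of the subroutine.*

*Proof.* Put $\theta=\varepsilon/(4A)$ and $x_0=\mathbf 1$. Given $x_i\in Y$, the function

$$z\mapsto\theta^{-1}\varphi((1-\theta)x_i+\theta z)$$

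belongs to the same class. An exact call to it in $Y_A$ costs one exact call to $\varphi$ in $Y_{\varepsilon/4}$. Let $z_i$ be the output of the subroutine for this function, and set $x_{i+1}=(1-\theta)x_i+\theta z_i$. Convexity gives

$$\varphi(x_{i+1})-\varphi^*\le(1-\theta)(\varphi(x_i)-\varphi^*)+\theta\gamma.$$

By (3.1), the error after $i$ steps is at most $e^{-\theta i}+\gamma$. $\square$

A large box lets a method give priority to long words. This resembles self-directed learning, in which the learner chooses the order of the examples [18]. In the class $\mathcal M$, a subgradient may mix informative words with misleading ones. A large value of $\Lambda$ limits this.

**Lemma 3.4.** *Let $0<\rho\le1/8$ and $\Lambda=6/\rho^3$. The class $\mathcal M$ has a subroutine as in Lemma 3.3 with $A=1/\rho$, $\gamma=4\rho$, and $T_0=O(\rho^{-8}\log d)$.*

*Proof.* For the analysis, subtract a constant so that $\varphi(0)=0$. Then $0\le\varphi^*\le1$, and every supporting function $b+\langle\mu,\cdot\rangle$ has $b\le0$. Fix a minimizer $y^*=\sum_up_uy^u$ in $Y$.

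Let $e^\tau$ be the indicator vector of the words of length at least $\tau$. Call $\tau\in\{1,\dots,d\}$ *heavy* if the subgradient returned at $\mathbf 1+e^\tau/\rho$ satisfies $\langle\mu,e^\tau\rangle\ge\rho$, and *light* otherwise. Declare $0$ heavy and $d+1$ light. Bisection, which needs no monotonicity here, finds a heavy $\tau$ with $\tau+1$ light in $\lceil\log_2(d+1)\rceil$ calls. Lightness and $b\le0$ give

$$\varphi(\mathbf 1+e^{\tau+1}/\rho)\le2.\tag{3.2}$$

This also holds for $\tau=d$, where $e^{d+1}=0$.

We next choose a word $v$. If $\tau=0$, let $v$ be empty. Otherwise let $b+\langle\mu,\cdot\rangle$ be the supporting function obtained for $\tau$. It is nonnegative at its query point, so $b\ge-1-1/\rho$. Hence $\langle\mu,y^*\rangle\le\varphi^*-b\le3/\rho$. Restrict $\mu$ to the words of length at least $\tau$, and normalize it to a probability vector $\pi$. Since $\tau$ is heavy,

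$$\langle\pi,y^*\rangle\le3/\rho^2.\tag{3.3}$$

Let $v$ be the longest word with $|v|\le\tau$ and $\pi[v]>1/2$.

Call a word $u$ *good* if $u\preceq v$, or if $|v|=\tau$ and $v\preceq u$. Call it *bad* otherwise. For $\tau=0$ there are no bad words. For $\tau\ge1$, we claim that the words incomparable with a bad word $u$ have $\pi$-weight at least $1/2$.

If $u$ is incomparable with $v$, it is incomparable with all extensions of $v$, and the claim follows. Otherwise $v\prec u$ and $|v|<\tau$. Then $v'=u|(|v|+1)$ has $\pi[v']\le1/2$. Every word of length at least $\tau$ that does not extend $v'$ is incomparable with $u$, which proves the claim.

Thus $\langle\pi,y^u\rangle\ge\Lambda/2$ for bad $u$. By (3.3), the total $p$-weight of the bad words is at most $6/(\Lambda\rho^2)=\rho$.

In the representation of $y^*$, replace every bad word by the empty word and every good extension of $v$ by $v$. The first replacement raises each coordinate by at most $\rho$. The second changes only coordinates of length greater than $\tau$, and raises them by at most $1$. The resulting point $z$ lies in $Y(v)=\operatorname{conv}\{y^u\mid u\preceq v\}$ and satisfies $z\le y^*+\rho\mathbf 1+e^{\tau+1}$. Therefore the point $z'=(1-\rho)z+\rho\mathbf 1\in Y(v)$ satisfies

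$$z'\le(1-\rho)(y^*+\rho\mathbf 1)+\rho(\mathbf 1+e^{\tau+1}/\rho).$$

Monotonicity, convexity, the Lipschitz bound, and (3.2) give $\varphi(z')\le\varphi^*+3\rho$.

It remains to minimize $\varphi$ within $\rho$ over the known set $Y(v)$. This is a problem on a simplex with at most $d+1$ vertices, whose subgradients have maximum norm at most $\Lambda$. Entropic mirror descent has error at most $\Lambda\sqrt{2\ln(d+1)/t}$ on such a problem after $t$ calls [19]. So $O(\rho^{-8}\log d)$ calls suffice. $\square$

For the class $\mathcal C$, bisection can be replaced by a search with $K$ branches per step. This produces the factor $\log k$ in the exponent. For the rest of this subsection, let $\Lambda=1$ and $d=K^K$, where $K\ge2$ and $1/\rho\ge4$ are integers.

A first call at $\mathbf 1$ reveals $\max_\nu q_\nu$, and we normalize this number to be $0$. Given a set $S\subset\Omega$ and weights $\omega:S\to[0,1]$, a *probe* is the call at $\mathbf 1+w\in Y_3$, where $w=2+\omega$ on $S$ and $w=0$ elsewhere. If the answer lies in $S$, it maximizes $q+\omega$ on $S$. Otherwise $q\le-2$ throughout $S$.

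*Algorithm 3.5.* The input is a level $\lambda\in[-1,0]$ and a word $v\in\Omega$ with $q_v\ge\lambda$. Write

$$g(j)=\max\{q_\nu\mid\nu\succeq v,\ |\nu|\ge j\},\qquad\max\emptyset=-\infty.$$

*Step 0.* Set $a=1$ and $i=K$.

*Step 1.* Divide $[a,a+K^i)$ into consecutive blocks $I_0,\dots,I_{K-1}$ of length $K^{i-1}$. Probe the extensions of $v$ whose lengths lie in these blocks, with weight $\rho s/K$ for lengths in $I_s$. Let $\nu$ be the answer, and let $I_s$ be its block.

*Step 2.* If $q_\nu<\lambda$, return $\nu$. Otherwise put $a'=a+(s+1)K^{i-1}$, and decide whether $g(a')\ge\lambda$ by a probe with zero weights.

*Step 3.* If $g(a')\ge\lambda$, set $a=a'$ and go to Step 1.

*Step 4.* Replace $(a,i)$ by $(a+sK^{i-1},i-1)$. If now $i=0$, return $\nu$. Otherwise go to Step 1.

**Lemma 3.6.** *Algorithm 3.5 makes $O(K/\rho)$ calls. It returns a word $\nu\succeq v$ such that $q_\nu\ge\lambda-\rho$ and $q<\lambda$ on all proper extensions of $\nu$.*

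*Proof.* The function $g$ is nonincreasing. The invariant

$$g(a)\ge\lambda>g(a+K^i)\tag{3.4}$$

holds initially and is preserved by Steps 3 and 4. It shows that the set probed in Step 1 contains a word with $q\ge\lambda$. So the answer belongs to this set, and $q_\nu\ge\lambda-\rho$. By maximality, the probed words in the block of $\nu$ have $q\le q_\nu$, and those in later blocks have $q\le q_\nu-\rho/K$.

Together with (3.4), this proves the assertion for a word returned in Step 2. A word returned in Step 4 has length $a$, and $g(a+1)<\lambda$, so the assertion holds there too.

If Step 3 changes $a$, then (3.4) shows that $g(a')$ is attained in a later block. Hence

$$g(a')\le q_\nu-\rho/K\le g(a)-\rho/K.$$

During the whole run, $g(a)$ never increases and stays in $[-1,0]$. Thus Step 3 changes $a$ at most $K/\rho$ times. Step 4 is executed at most $K$ times. $\square$

**Lemma 3.7.** *For $\Lambda=1$ and $d=K^K$, the class $\mathcal C$ has a subroutine as in Lemma 3.3 with $A=3$, $\gamma=3\rho$, and $T_0=O(K/\rho^3)$.*

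*Proof.* We build a list of words in stages $j=0,1,\dots,1/\rho$, with levels $\lambda_j=-j\rho$. In stage $j$, probe with zero weights the words that are not prefixes of listed words. If one of them, $v$, has $q_v\ge\lambda_j$, run Algorithm 3.5 with input $(\lambda_j,v)$, list its output, and repeat. Otherwise the stage is *complete*. Stop the whole process as soon as one stage has listed $1/\rho$ words. In all, this takes $O(K/\rho^3)$ calls.

The words listed in one stage are pairwise incomparable. Indeed, a new starting word $v$ is not a prefix of an earlier output of that stage, and by Lemma 3.6 it is not a proper extension of one.

Let $\widehat\varphi(y)$ be the maximum of $q_{\nu'}+y_{\nu'}$ over the listed words $\nu'$. Then $\widehat\varphi\le\varphi$. We claim that $\varphi\le\widehat\varphi+3\rho$ on $Y$, so that a minimizer of $\widehat\varphi$ on $Y$ is the required output.

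Let $y=\sum_up_uy^u\in Y$. Since $\Lambda=1$, its coordinates are $y_\nu=1-p[\nu]$. Let $\nu$ attain $\varphi(y)$.

Suppose first that $q_\nu\ge\lambda_j$ for some complete stage $j$, and take the first such $j$. Then $q_\nu\le\lambda_j+\rho$, and $\nu$ is a prefix of a word $\nu'$ listed by the end of stage $j$. We have $q_{\nu'}\ge\lambda_j-\rho$ and $y_{\nu'}\ge y_\nu$. Hence $\varphi(y)\le\widehat\varphi(y)+2\rho$.

Since $\varphi(y)\ge0$, we have $q_\nu\ge-1$. So the only other possibility is that the process was stopped in some stage $j$ and $q_\nu\le\lambda_j+\rho$. One of the $1/\rho$ incomparable words of that stage has $p[\nu']\le\rho$. Therefore $\widehat\varphi(y)\ge\lambda_j+1-2\rho\ge\varphi(y)-3\rho$. $\square$

### 3.3. The Separation Theorem

We say that a family *requires $N$ calls with error $\varepsilon$ for accuracy $\Delta$* if no randomized method with a budget of fewer than $N$ calls reaches accuracy $\Delta$ with probability at least $1/2$ for every instance and every $\varepsilon$-oracle.

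**Theorem 3.8.** *For every $\kappa\ge4$ there is $c>0$ with the following property. Let $0<\varepsilon\le\delta$, let $T$ be a positive integer, and suppose that $k=\lceil\varepsilon(T+1)/\delta\rceil\ge1/c$.*

(i) *There is a family with $X=R^n$, finite $P$, and $N_0(\delta)\le T$ that requires $k^{ck}$ calls with error $\varepsilon$ for accuracy $\kappa\delta$. Its dimension satisfies $k^{ck}\le n\le(k^k\delta/\varepsilon)^{1/c}$.*

(ii) *There is a family with $X$ and $P$ simplices, linear $h$, and $N_0(\delta)\le T$ that requires $2^{ck}$ calls with error $\varepsilon$ for accuracy $\kappa\delta$. The lower bound uses only linear objectives $q$.*

*Proof.* Multiplying $h$, $q_-$, and $q_+$ by a positive constant scales all errors by that constant. We may therefore assume $\delta=1/(2\kappa)\le1/8$. All implicit constants below depend only on $\kappa$. For $k\ge4$,

$$k\delta/(2\varepsilon)\le T\le k\delta/\varepsilon.$$

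Put $K=\lfloor c_1k\rfloor$. We choose $c_1\in(0,1)$ so small that the two methods below, which make $O(K/\varepsilon)$ calls, make at most $T-1$. We then choose $c$ sufficiently small in terms of $c_1$ and $\kappa$. We begin with the simpler part.

(ii) Take $\rho=\delta/8$, $\Lambda=6/\rho^3$, and $d=2^K$. Let $G$ be the matrix whose columns are the vertices of $Y_{\varepsilon/4}$. Let $X$ be the unit simplex indexed by these columns, and put

$$P=\Big\{\xi\in R^\Omega\ \Big|\ \xi\ge0,\ \sum_\nu\xi_\nu\le1\Big\},\qquad h(\xi)=G^{\mathsf T}\xi,\qquad q_-=-(\Lambda+1),\qquad q_+=0.$$

Every instance has $f(x)=\varphi(Gx)$, where $\varphi(y)=\max_{\xi\in P}\{q(\xi)+\langle y,\xi\rangle\}$ belongs to $\mathcal M$. An exact answer gives the value and a subgradient of $\varphi$ at $Gx$. By Lemmas 3.3 and 3.4, accuracy $8\rho=\delta$ is reached with $O(K/\varepsilon)$ exact calls.

For the lower bound, take

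$$q(\xi)=-(\Lambda+1)\sum_{\nu\not\preceq\sigma}\xi_\nu.$$

The points of $Y_{\varepsilon/4}$ have coordinates in $[0,\Lambda+1]$, so $f(x)=\varphi_\sigma(Gx)$ on $X$ and $f^*=0$. Returning the unit vector of the word supplied by Lemma 3.2 defines an $\varepsilon$-oracle. Accuracy $\kappa\delta=1/2$ then requires $2^K/4-1\ge2^{ck}$ calls.

(i) Take $\rho=1/\lceil48/\delta\rceil$, $\Lambda=1$, and $d=K^K$. We first treat an auxiliary family. We then reduce its dimension and remove its constraints.

*The auxiliary family.* Its multiplier set is $Y_{\varepsilon/4}$, its primal set is $\Omega$, and its dual functions are

$$\varphi(y)=\max_{\nu\in\Omega}(q_\nu+y_\nu),\qquad-3\le q_\nu\le0.\tag{3.5}$$

By Lemmas 3.3 and 3.7, accuracy $6\rho\le\delta/8$ is reached with $O(K/\varepsilon)$, hence at most $T-1$, exact calls. Put

$$L=1+24/\varepsilon,\qquad\zeta=\min\{\delta/(16T),\,1/(2L)\}.$$

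For errors of size $2\zeta$, Algorithm 2.3 is in the case of Remark 2.5. It gives a method $\mathcal B$ that reaches accuracy $3\delta/8+2\zeta\le\delta/2$ with at most $T$ calls to a $2\zeta$-oracle.

*Reduction of the dimension.* For a word $v$ and $1\le j\le d$, let $\chi_{v,j}$ be the indicator vector of the extensions of $v$ of length $j$. Let $Z$ be the convex set of linear combinations of these vectors whose coefficients have absolute sum at most $D=7d/\rho^2$.

Every unit vector is some $\chi_{v,j}$, and $\mathbf 1=\sum_j\chi_{\emptyset,j}$. Hence $Y\subset Z$. In a probe of Algorithm 3.5, the vector $w$ is supported on the extensions of one word and depends there only on length. The other probes in Lemma 3.7 are made at $3\cdot\mathbf 1$ minus twice the indicator of a set of at most $2d/\rho^2$ words. All these queries lie in $Z$. By Lemma 3.3 and Remark 2.5, the queries and the output of $\mathcal B$ lie in $Z\cap Y_{\varepsilon/4}$.

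Choose unit vectors $r_v$ in Euclidean space $R^m$, one for each word, with

$$|\langle r_v,r_{v'}\rangle|\le\eta:=\frac{\zeta}{D(d+1)},\qquad v\ne v'.$$

Normalized random sign vectors and Hoeffding's inequality show that $m=O(\eta^{-2}d\log B)$ is enough. Put $n=dm$. For $x=(x^1,\dots,x^d)\in(R^m)^d$, define

$$(Hx)_\nu=\sum_{v\preceq\nu}\langle x^{|\nu|},r_v\rangle.$$

If $x^j=r_v$ and the other blocks vanish, then $\|Hx-\chi_{v,j}\|\le(d+1)\eta$. By linearity,

$$\text{for every }y\in Z\text{ there is }x\in R^n\text{ with }\|Hx-y\|\le\zeta.\tag{3.6}$$

Since $1/\zeta=O(k/\varepsilon)$, we have $d\le n=O(d^6k^2\varepsilon^{-2}\log(1/\varepsilon))$. This gives the stated bounds on $n$.

*Removal of the constraints.* The function $W(y)=L\operatorname{dist}(y,Y_{\varepsilon/4})-4$ is a maximum of finitely many affine functions. Our family consists of the functions

$$f(x)=\max\{\varphi(Hx),\,W(Hx)\},\qquad x\in R^n,$$

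with $\varphi$ as in (3.5). They have the form (1.1), where $P$ has one element for each word of $\Omega$ and one for each affine piece of $W$. On the latter elements, $q_-=q_+$.

We have $-3\le\varphi\le2$ on $Y_{\varepsilon/4}$, and $\varphi$ is $1$-Lipschitz. Writing $t=\operatorname{dist}(y,Y_{\varepsilon/4})$, we obtain

$$t\le\zeta\ \Longrightarrow\ W(y)<\varphi(y),\qquad t\ge\varepsilon/4\ \Longrightarrow\ W(y)\ge2+t\ge\varphi(y).\tag{3.7}$$

In particular, $f^*\ge\varphi^*-\varepsilon/4$.

*Exact calls.* Run $\mathcal B$, replacing each query $y$, and finally its output, by a point $x$ from (3.6). By (3.7), an exact answer at $x$ is a word. This word is $2\zeta$-optimal at $y$, so $\mathcal B$ receives legitimate answers. The final point satisfies

$$f(x)\le\varphi^*+\delta/2+\zeta\le f^*+\varepsilon/4+\delta/2+\zeta\le f^*+\delta.$$

Thus $N_0(\delta)\le T$.

*Inexact calls.* Let $q_\nu=0$ on the prefixes of $\sigma$ and $q_\nu=-3$ elsewhere. Then $\varphi=\varphi_\sigma$ on $Y_{\varepsilon/4}$. Applying (3.6) and (3.7) to $y^\sigma$ gives $f^*\le\zeta$.

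For $x\in R^n$, fix measurably a point $y(x)\in Y_{\varepsilon/4}$ nearest to $Hx$. At $x$, the oracle takes the word supplied by Lemma 3.2 at $y(x)$ and an active piece of $W$ at $Hx$, and returns whichever has the larger value at $Hx$. If $\|Hx-y(x)\|\ge\varepsilon/4$, this answer is exact by (3.7). Otherwise its error is at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$. This is therefore an $\varepsilon$-oracle, and each call to it can be simulated by one call to the oracle of Lemma 3.2.

Suppose that $f(x)\le f^*+1/2$. Then (3.7) forces $\|Hx-y(x)\|<\varepsilon/4$, and so

$$\varphi_\sigma(y(x))\le1/2+\zeta+\varepsilon/4<3/4.$$

By Lemma 3.2, accuracy $\kappa\delta=1/2$ requires $K^K/4-1\ge k^{ck}$ calls. $\square$

*Remark 3.9.* Fix $\kappa$ and $\varepsilon/\delta$, and let $T$ grow. The families in part (i) then need $O(\log n/\log\log n)$ exact calls and $n^{\Omega(1)}$ inexact calls.

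*Remark 3.10.* The proof of part (ii) can be read without duality. It gives an exponential gap for minimizing nondecreasing convex functions, $1$-Lipschitz in the maximum norm, over the polytope $Y_{\varepsilon/4}$, when calls must be made in that polytope.

## 4. The Precision Threshold

For $0<r\le1$, let $\Phi(T,r)$ be the supremum of $N_{r\delta}(4\delta)$ over all families with $N_0(\delta)\le T$. By scaling, it does not depend on $\delta$.

**Corollary 4.1.** *There is an absolute constant $c>0$ such that, whenever $k=\lceil r(T+1)\rceil\ge1/c$,*

$$k^{ck}\le\Phi(T,r)\le(T+1)(k+1)^k.$$

*For a sequence $r_T\in(0,1]$, the quantity $\Phi(T,r_T)$ is bounded by a polynomial in $T$ if and only if*

$$r_T=O\Big(\frac{\log T}{T\log\log T}\Big).$$

*Proof.* The upper bound is Theorem 2.4 and holds for every $k$. The lower bound is Theorem 3.8(i) with $\kappa=4$. Hence $\Phi$ is polynomially bounded exactly when $k\log k=O(\log T)$, that is, when $k=O(\log T/\log\log T)$. $\square$

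Table 1 lists the resulting regimes.

**Table 1:** Worst-case number of inexact calls needed to replace $T$ exact calls.

| Relative error $\varepsilon/\delta$ | $\Phi(T,\varepsilon/\delta)$ |
|---|---|
| at most $1/(T+1)$ | at most $T+1$ |
| $O(\log T/(T\log\log T))$ | at most polynomial in $T$ |
| $T^{-\alpha}$, with $0<\alpha<1$ fixed | $\exp\Theta(T^{1-\alpha}\log T)$ |
| a fixed number in $(0,1]$ | $\exp\Theta(T\log T)$ |

These are worst cases over families, and they count only oracle calls. They do not conflict with the small overhead observed on the test problems of [1]. They show that no general theorem can guarantee such an overhead without further assumptions, such as those of Proposition 2.6. For convex $P$, affine $h$, and constrained multipliers, our bounds leave a factor $\log k$ in the exponent undecided.
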